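# Optimal Fixed-Budget Exponents and Algorithms for Top-k Identification with Many Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identification of the $k$ best of $K$ arms. Rewards come from a one-parameter exponential family, with means in an interval on which the variance is bounded above and below. We determine the minimax fixed-budget error exponent for large $K$. Let $H$ be the larger of two one-sided sums of inverse Kullback–Leibler divergences. Call an instance $m$-crowded if, on each side of the cut, $m$ arms nearly tie with the boundary mean. Among guarantees proportional to $1/H$, the best that one algorithm can give on all $m$-crowded instances is
$$\frac{1+o(1)}{H\,(1+\log K/m)},$$
uniformly in $k$ and $m$, as $K\to\infty$ and the tolerance for ties vanishes. It is attained by an anytime algorithm that knows $m$ but not the means. When $m\gg\log K$, adaptation is free and $1/H$ is locally minimax at every crowded instance. For Gaussian rewards, $1/H$ is between one and four times the exponent of the best static allocation. In this regime we also find the exact trade-off with the fixed-confidence and posterior convergence rates. It is the classical allocation problem with one additional constraint.

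## 1 Introduction

A screening campaign tests many candidates and advances the best $k$. The experimenter may want few samples at a given confidence, fast concentration of the posterior, or a small error probability at a given budget. It would be valuable to know when one sampling rule can serve all three purposes.

Wang, Yang and You [19] describe the three settings through one max–min allocation problem, extending [6, 7, 18] to $k>1$; see also [17]. Their fixed-budget analysis, like that of Glynn and Juneja [7], concerns a *static oracle*, which knows the means and fixes its proportions in advance. It leaves open what a learning algorithm can achieve, a question posed for $k=1$ by Qin [16].

The known answers are largely negative. For $k=1$, no algorithm matches the oracle on all instances once $K\ge3$ [5, 8]. Tracking the oracle's proportions can even force a zero exponent [14]. Elimination algorithms lose a factor of order $\log K$ [1, 2], which is unavoidable in the worst case [3]. The worst-case rate for $k=1$ is studied further in [11, 13], and an anytime algorithm attains it up to a constant factor [12].

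For $k>1$, several arms can share the boundary on *each* side of the cut. We show that their number determines the price of adaptation, and that the price can vanish.

**Main contributions.**

1. For large $K$, we find the minimax exponent on $m$-crowded instances, including its leading constant, for every $k$ and $m$ (Theorem 3.1). The endpoint $m=1$ is the worst-case problem above. The theorem gives the whole transition from that endpoint to $m\gg\log K$.
2. For $m\gg\log K$, we characterize the error exponents and fixed-confidence rates that are jointly attainable, in a local minimax sense (Theorems 3.2 and 3.3).
3. For Gaussian rewards in this regime, one anytime algorithm nearly attains the value of the allocation problem of [19] in all three settings (Corollary 3.4).

Several ingredients come from earlier work. Our screening routine is a version of Successive Accepts and Rejects [2]. Oversampling a short list is used in [9], and the benefit of having many good arms in [20]. A known threshold removes the logarithmic factor in [15]. One-sided search rates appear in sequential anomaly detection with known distributions [4]. Our worst-case lower bound extends the multiscale constructions of [3, 5, 8].

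## 2 Complexity Measures

There are $K$ independent arms from a one-parameter exponential family, parameterized by the mean. The means lie in a known nondegenerate closed interval $\Theta$ on which the variance function $V$ is bounded and bounded away from zero. This covers Gaussian rewards with common known variance and $\Theta=\mathbb R$. It also covers any regular family on a compact interval of means. Let $d(x,y)$ be the KL divergence between the members with means $x$ and $y$.

Sort the means as $\theta_{(1)}\ge\dots\ge\theta_{(K)}$, and put
$$\theta^+=\theta_{(k)},\qquad \theta^-=\theta_{(k+1)},\qquad \Delta=\theta^+-\theta^->0 .$$
Let $\mathcal I$ be the set of top $k$ arms and $\mathcal J$ the set of bottom arms. After $t$ samples, $N_t$ is the vector of sample counts and $\hat{\mathcal I}_t$ is the recommendation. An algorithm is *anytime* if it does not use the budget.

**Fixed confidence and posterior convergence.** For $\psi\in\mathbb R_+^K$, define
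$$C_{i,j}(\psi)=\min_x\{\psi_id(\theta_i,x)+\psi_jd(\theta_j,x)\},\qquad \Gamma(\psi)=\min_{i\in\mathcal I,\,j\in\mathcal J}C_{i,j}(\psi).$$
Let $\Gamma^*$ be the maximum of $\Gamma$ over the simplex $\Sigma_K$. We call $\Gamma(N_t)/t$ the *evidence rate*. Under the prior assumptions of [18], it differs from the decay rate of the posterior error probability by $o(1)$; see Proposition 5 there.

We use two facts from [19, Appendix E.2 and Lemma 4.1]. Every $\delta$-correct stopping rule with finite mean satisfies
$$\Gamma(\mathbb E_\theta N_{\tau_\delta})\ge \mathrm{kl}(\delta,1-\delta).\tag{1}$$
Chernoff's rule stops when $\Gamma(N_t)$, computed at the sample means, exceeds $\log(C_Kt^2/\delta)$, and it recommends the empirical top set. For a suitable $C_K$, it is $\delta$-correct under every sampling rule.

**Fixed budget.** The error exponent is
$$e(\theta)=\liminf_{t\to\infty}-\tfrac1t\log\mathbb P_\theta(\hat{\mathcal I}_t\ne\mathcal I).$$
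For Gaussian rewards, the static oracle has exponent $\Gamma^*$ [19, Remark 1].

Our complexity measure compares each arm with the opposite boundary mean. For $i\in\mathcal I$ and $j\in\mathcal J$, let
$$\Delta_i=\theta_i-\theta^-,\quad d_i=d(\theta_i,\theta^-),\qquad \Delta_j=\theta^+-\theta_j,\quad d_j=d(\theta_j,\theta^+),$$
$$H^+=\sum_{i\in\mathcal I}\frac1{d_i},\qquad H^-=\sum_{j\in\mathcal J}\frac1{d_j},\qquad H=\max(H^+,H^-).$$

**Definition 2.1.** Let $1\le m\le\min(k,K-k)$ and $\eta\ge0$. The class $\mathcal P_{m,\eta}$ of *crowded* instances consists of those with
$$\theta_{(k+1-m)}\le\theta^++\eta\Delta\quad\text{and}\quad\theta_{(k+m)}\ge\theta^--\eta\Delta .$$

**Example 1.** Every instance belongs to $\mathcal P_{1,0}$. Suppose instead that the top and bottom means are drawn independently from two fixed distributions with separated supports, and that $k/K$ has a limit in $(0,1)$. Then for each $\eta>0$, with probability tending to one, the instance is crowded with $m$ proportional to $K$.

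## 3 The Optimal Rates

Throughout, write
$$b=\frac{m}{m+\log K}.$$

### 3.1 The fixed-budget exponent

**Theorem 3.1.** For each $\varepsilon\in(0,1)$ there are $\eta>0$ and $K_0$, depending only on $\varepsilon$, the family and $\Theta$, such that the following hold for all $K\ge K_0$ and all $k,m$ with $1\le m\le\min(k,K-k)$.

(a) An anytime algorithm, given $m$ and $\varepsilon$, satisfies $e(\theta)\ge(1-\varepsilon)\,b/H(\theta)$ for every $\theta\in\mathcal P_{m,\eta}$.

(b) Every algorithm, even one that knows the budget, satisfies $e(\theta)\le(1+\varepsilon)\,b/H(\theta)$ for some $\theta\in\mathcal P_{m,0}$.

**Remark 1.** The number of samples per unit of log-error is $H\log K/m+H$. The first term pays for locating the gap, which stays concealed only if nearly all $m$ arms at one boundary look misleading. The second pays for finding individual misplaced arms. It is a maximum rather than a sum because counting the arms above the gap reveals which side to search.

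### 3.2 An allocation problem for all three settings

Fixed-budget lower bounds must involve several instances, since an algorithm can be tailored to any single one. For $i\in\mathcal I$ and $j\in\mathcal J$, let the *neighbor* $\theta^{ij}$ be obtained by giving arm $i$ the mean $\theta^-$ and arm $j$ the mean $\theta^+$. If $\theta\in\mathcal P_{m,\eta}$ with $\eta\le1$, then $\theta^{ij}\in\mathcal P_{m,\eta}$ and $H(\theta^{ij})=(1+O(1/m))H(\theta)$.

Define
$$\Lambda(\psi)=\min_{i\in\mathcal I}\psi_id_i+\min_{j\in\mathcal J}\psi_jd_j,\qquad F(\rho)=\max\{\Gamma(\psi):\psi\in\Sigma_K,\ \Lambda(\psi)\ge\rho\}.\tag{2}$$
For $\rho\le1/H$, the allocation $\psi_i\propto1/d_i$ is feasible, so $F(\rho)>0$.

**Theorem 3.2.** Let $K$, $k$ and $\theta$ be arbitrary. Suppose an algorithm has exponent at least $\rho>0$ at $\theta$ and at all its neighbors. Then $\rho\le1/H(\theta)$. If the algorithm is anytime, then also
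$$\limsup_{t\to\infty}\frac{\Gamma(N_t)}t\le F(\rho)\quad\mathbb P_\theta\text{-a.s.},\qquad \liminf_{\delta\to0}\frac{\mathbb E_\theta\tau_\delta}{\log(1/\delta)}\ge\frac1{F(\rho)}$$
for any $\delta$-correct stopping rules used with its sampling rule.

These bounds are attained when $b$ is close to one.

**Theorem 3.3.** Let $G=\lambda H$ for a constant $\lambda\ge1$, or let $G=H^++H^-$. With the quantifiers of Theorem 3.1, there is an anytime algorithm such that, for every $\theta\in\mathcal P_{m,\eta}$,
$$e(\theta)\ge(1-\varepsilon)\frac b{G(\theta)},\qquad \liminf_{t\to\infty}\frac{\Gamma(N_t)}t\ge\gamma:=(1-\varepsilon)\,b\,F\!\left(\frac1{G(\theta)}\right)\quad\text{a.s.}$$
With Chernoff's stopping rule, it also satisfies $\limsup_{\delta\to0}\mathbb E_\theta\tau_\delta/\log(1/\delta)\le1/\gamma$.

The case $G=H$ gives Theorem 3.1(a). For large $K$ and $m\gg\log K$, the two theorems identify the locally attainable pairs of error exponent and evidence rate. Up to factors arbitrarily close to one, they are the pairs $(\rho,\gamma)$ with
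$$\rho\le1/H\quad\text{and}\quad\gamma\le F(\rho).$$

**Corollary 3.4.** For Gaussian rewards,
$$\Big(1+\frac{\min(H^+,H^-)}{H}\Big)\Gamma^*\le\frac1H\le4\Gamma^* .$$
Suppose also that $K\ge K_0$, $m\ge\varepsilon^{-1}\log K$ and $G=H^++H^-$. Then on every $\theta\in\mathcal P_{m,\eta}$, the algorithm of Theorem 3.3 has both $e(\theta)$ and $\gamma$ at least $(1-\varepsilon)^2\Gamma^*$.

**Example 2.** Consider Gaussian rewards with $H^+=H^-$. Then $1/H$ is at least twice the oracle exponent, and $F(1/H)=1/(4H)$. If the means take only two values, then $\Gamma^*=1/(4H)$. The pair $(4\Gamma^*,\Gamma^*)$ then lies in the region above. Otherwise $F(1/H)<\Gamma^*$, and the two objectives conflict. See Appendix F.

## 4 The Screen-and-Audit Algorithm

We first describe one epoch with nominal budget $T$. Let $1/\eta$ be an integer, and set
$$L=\log K,\qquad M=m/\eta^4,\qquad M_0=\lfloor m/\sqrt L\rfloor .$$
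Every step uses new samples. Sample sizes are rounded up, and sample means are projected onto $\Theta$. If a step is undefined, the epoch ends with an arbitrary answer.

Constants $c,C$ depend only on the family and $\Theta$, while $c_\eta,C_\eta$ may also depend on $\eta$. We take $\eta$ small and then $K$ large. Additive $O(1)$ terms are bounded in $T$. An event *has rate at least $x$* if its probability is at most $e^{-xT+o(T)}$. An estimate $\tilde\theta_i$ is *accurate* if $|\tilde\theta_i-\theta_i|\le2\eta\Delta_i$.

### 4.1 Locating the gap

Put $K^+=(k-3M)_+$ and $K^-=(K-k-3M)_+$. The routine **Screen** takes two nonincreasing schedules $(n^\pm_l)_{1\le l\le K^\pm}$ and samples all active arms in rounds.

- For $l=K^-,\dots,1$, when the common count reaches $n^-_l$, it *rejects* the active arm with the lowest sample mean.
- For $l=K^+,\dots,1$, when the count reaches $n^+_l$, it *accepts* the active arm with the highest sample mean.

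Simultaneous removals are made one at a time. A removed arm is estimated by its sample mean at removal. At most $6M$ *finalists* remain, and each is estimated from $\eta T/M$ new samples.

Define the harmonic schedule $h_l=T/((l+M)L)$.

**Algorithm 1 (Locate).**

1. *Profile.* Screen with $n_l^\pm=\eta h_l$. From the sorted estimates, set $\beta^-_l=\tilde\theta_{(k+M+l)}$, $\beta^+_l=\tilde\theta_{(k+1-M-l)}$ and $s_l^\pm=|\beta_l^\pm-\beta_1^\pm|$. For a scale $D>0$, define
$$n^\pm_l(D)=\frac{\eta T\,(D+s_l^\pm)^{-2}}{MD^{-2}+\sum_{r\le K^\pm}(D+s_r^\pm)^{-2}} .$$
If $K^+=K^-=0$, go to Step 4 with empty schedules.
2. *Side.* If only one of $K^\pm$ is positive, choose that side. Otherwise put $g=\beta_1^+-\beta_1^-$ and screen with $n^\pm(g)$. Choose the lower side if the $k$-th largest estimate is below $(\beta_1^++\beta_1^-)/2$, and the upper side otherwise.
3. *Scale.* Screen with $(1-b+\eta)h_l$ on the chosen side and $n_l(g)$ on the other. Sort the finalists' estimates and keep every $\lceil\eta m\rceil$-th one. Let $\mathcal D$ consist of their nonzero distances from the chosen side's $\beta_1$, together with $g$ if it is defined.
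4. *Refine.* Screen with the average of $n^\pm(D)$ over $D\in\mathcal D$, and return the estimates.

**Proposition 4.1.** Algorithm 1 uses at most $(1-b+C\eta)T+O(1)$ samples. On $\theta\in\mathcal P_{m,\eta}$, the event that more than $M_0$ returned estimates are inaccurate has rate at least $(1-C\eta)b/H$. The event that any is inaccurate has positive rate.

### 4.2 Auditing the labels

Given these estimates, put $\hat\theta^+=\tilde\theta_{(k-M_0)}$ and $\hat\theta^-=\tilde\theta_{(k+1+M_0)}$, and let $\hat p$ be their midpoint. Let $U^+=\{i:\tilde\theta_i>\hat p\}$, with complement $U^-$. For $i\in U^+$ and $j\in U^-$, set
$$x_i=\max(\tilde\theta_i,\hat\theta^+),\quad \hat d_i=d(x_i,\hat\theta^-),\qquad x_j=\min(\tilde\theta_j,\hat\theta^-),\quad \hat d_j=d(x_j,\hat\theta^+).$$
Define $\hat H^\pm,\hat H,\hat G,\hat\Lambda,\hat\Gamma$ by substituting $(U^+,U^-,x,\hat d)$ for $(\mathcal I,\mathcal J,\theta,(d_i))$.

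Let $\psi^\pm_i=\mathbf 1\{i\in U^\pm\}/(\hat H\hat d_i)$. Let $\psi^0$ maximize $\hat\Gamma$ over $\Sigma_K$ subject to $\hat\Lambda(\psi)\ge(1-\sqrt\eta)/\hat G$. The normalization of $\psi^-$ is feasible for this problem.

**Algorithm 2 (Audit).** Label $U^+$ top and $U^-$ bottom. Repeat the following $1/\eta$ times, and then return the arms labeled top.

1. Take $\psi=\psi^-$, $\psi^0$ or $\psi^+$ according as fewer than $k$, exactly $k$, or more than $k$ arms are labeled top.
2. Sample each arm $n_i=\eta T\big(b\psi_i+\eta/(\hat H\hat d_i)\big)$ times, obtaining a mean $X_i$.
3. Flag $j\in U^-$ if $X_j\ge x_j+8\eta(\hat\theta^+-x_j)$. Flag $i\in U^+$ if $X_i\le x_i-8\eta(x_i-\hat\theta^-)$.
4. Verify the flagged arms, up to $2M_0$ of them. To verify an arm, sample it $\eta^2T/(M_0+1)$ times and relabel it by comparing the mean with $\hat p$.

The sets $U^\pm$ stay fixed; only the labels change.

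**Proposition 4.2.** Algorithm 2 uses at most $(b+C\eta)T+O(1)$ samples. Let $\theta\in\mathcal P_{m,\eta}$. If at most $M_0$ estimates are inaccurate, a wrong answer has rate at least $(1-C\sqrt\eta)b/G$. If none is inaccurate, then outside an event of positive rate its counts $N$ satisfy $\Gamma(N)\ge(1-C\eta)bF(1/G)T$. Both bounds are uniform in the estimates.

### 4.3 Removing the budget

Run independent epochs with budgets $T_r=(1+\eta)^r$, $r=1,2,\dots$, and recommend an incumbent set at all times. When an epoch's answer differs from the incumbent, hold a *duel*. Choose from each set an arm that is missing from the other. Sample both arms $\eta T_r$ times, and keep the set whose arm has the higher mean. Pad each epoch with arbitrary pulls to a deterministic length $(1+C\eta)T_r+O(1)$. This is the algorithm of Theorem 3.3.

## 5 Conclusion

With many arms, the price of adaptation in fixed-budget top-$k$ identification is $1+\log K/m$, where $m$ counts the arms at each boundary. When this price is close to one, the constrained allocation problem (2) describes all three settings together.

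The results have three limitations. They concern exponents, and the value of $K_0$ given by our proofs is very large. The algorithm takes $m$ as an input. Finally, the trade-off (2) is shown to be sharp only for $m\gg\log K$, and its form for smaller $m$ remains open.

## References

[1] J.-Y. Audibert, S. Bubeck, R. Munos. Best arm identification in multi-armed bandits. COLT, 2010.

[2] S. Bubeck, T. Wang, N. Viswanathan. Multiple identifications in multi-armed bandits. ICML, 2013.

[3] A. Carpentier, A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. COLT, 2016.

[4] K. Cohen, Q. Zhao. Active hypothesis testing for anomaly detection. *IEEE Transactions on Information Theory*, 61(3), 2015.

[5] R. Degenne. On the existence of a complexity in fixed budget bandit identification. COLT, 2023.

[6] A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.

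[7] P. Glynn, S. Juneja. A large deviations perspective on ordinal optimization. Winter Simulation Conference, 2004.

[8] M. Goldberger. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635, 2026.

[9] A. Hassidim, R. Kupfer, Y. Singer. An optimal elimination algorithm for learning a best arm. NeurIPS, 2020.

[10] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17(1), 2016.

[11] M. Khair, J. Komiyama. Rethinking successive rejects algorithms. arXiv:2610.22051, 2026.

[12] J. Komiyama, K. Jang, J. Honda. Rate-optimal design for anytime best arm identification. arXiv:2510.23199, 2025.

[13] J. Komiyama, T. Tsuchiya, J. Honda. Minimax optimal algorithms for fixed-budget best arm identification. NeurIPS, 2022.

[14] Z. Li, Y. Wan. Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669, 2026.

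[15] A. Locatelli, M. Gutzeit, A. Carpentier. An optimal algorithm for the thresholding bandit problem. ICML, 2016.

[16] C. Qin. Open problem: Optimal best arm identification with fixed-budget. COLT, 2022.

[17] C. Qin, W. You. Dual-directed algorithm design for efficient pure exploration. arXiv:2310.19319, 2023.

[18] D. Russo. Simple Bayesian algorithms for best-arm identification. *Operations Research*, 68(6), 2020.

[19] Z. Wang, S. Yang, W. You. Optimality conditions and algorithms for top-k arm identification. arXiv:2205.12086v1, 2022.

[20] Y. Zhao, C. Stephens, C. Szepesvári, K.-S. Jun. Revisiting simple regret: Fast rates for returning a good arm. ICML, 2023.

# Appendix

## A Basic Facts

We have $d(x,y)=\int_x^y(z-x)/V(z)\,dz$. Thus $d$ increases as either argument moves away from the other. On $\Theta$, we have $c_0(x-y)^2\le d(x,y)\le C(x-y)^2$ for some $c_0>0$, and both partial derivatives are $O(|x-y|)$. Hence, for $a\le1$,
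$$|x-x'|+|y-y'|\le a|x-y|\quad\Longrightarrow\quad d(x',y')=(1+O(a))\,d(x,y).\tag{3}$$

The same statement holds for $C_{i,j}(\psi)$ as a function of $(\theta_i,\theta_j)$, uniformly in $\psi$. Indeed, let $w=\psi_i\psi_j/(\psi_i+\psi_j)$. Then $C_{i,j}$ is of order $w(\theta_i-\theta_j)^2$. Its minimizing point is the weighted mean, so its partial derivatives are $O(w|\theta_i-\theta_j|)$ by the envelope theorem.

For a projected mean $X$ of $n$ samples of arm $i$, Chernoff's bound gives
$$\mathbb P\big(n\,d(X,\theta_i)\ge z\big)\le2e^{-z}.\tag{4}$$

In Appendices A–D we assume $\theta\in\mathcal P_{m,\eta}$. We state bounds for the lower side; their mirror images have the same proofs. Keeping only the $l$ largest terms of $H^-$ gives
$$d(\theta_{(k+l)},\theta^+)\ge l/H,\qquad\text{and, with } l=m,\qquad \Delta^2\ge cm/H.\tag{5}$$

Call an event *negligible* if it has rate at least $b/H$. Since $b\le\min(1,m/L)$, either of the rates
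$$c_\eta\,\frac{m}{\sqrt L\,H}\qquad\text{or}\qquad c_\eta\,\frac{\min(m,\sqrt L)}H\tag{6}$$
makes an event negligible for large $K$.

**Lemma A.1.** Suppose at most $n$ estimates are inaccurate. If $r>n$ and $k+r+n\le K$, then
$$(1-2\eta)(\theta^+-\theta_{(k+r-n)})\le\theta^+-\tilde\theta_{(k+r)}\le(1+2\eta)(\theta^+-\theta_{(k+r+n)}).$$

*Proof.* An accurately estimated arm of true rank at least $k+r-n$ has $\theta^+-\tilde\theta_i$ at least the left side. So at most $k+r-1$ arms violate that bound. An accurately estimated arm of true rank at most $k+r+n$ has $\theta^+-\tilde\theta_i$ at most the right side. There are at least $k+r$ such arms. ∎

## B Proof of Proposition 4.1

### B.1 One call to Screen

Draw all potential samples in advance. Let $Z_i$ be the maximum of $n\,d(X,\theta_i)$ over the means of arm $i$ at the scheduled counts and the mean of its finalist block. Given the schedules, the $Z_i$ are independent, and (4) gives $\mathbb P(Z_i\ge z)\le2(K+1)e^{-z}$. Therefore, uniformly in the schedules,
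$$\{\text{at least } r \text{ arms have } Z_i\ge zT\}\quad\text{has rate at least } rz.\tag{7}$$

Put $\alpha_l^-=\theta_{(k+2M+l)}$ and $\alpha_l^+=\theta_{(k+1-2M-l)}$. Say that the schedules have *strength $y$ at the pivot $p$* if $y\le\eta\Delta^2/M$ and, for all $l\le K^\pm$,
$$\alpha_l^-<p<\alpha_l^+,\qquad n_l^\pm(\alpha_l^\pm-p)^2\ge yT .$$
By (5), the first condition holds whenever $y\le c_\eta/H$.

Call arm $i$ *regular* if $Z_i<c_0\eta^2yT$. Each of its means above, based on $n$ samples, then has error at most $\eta\sqrt{yT/n}$. In particular, a regular finalist has error at most $\eta\Delta$.

**Lemma B.1.** Suppose the schedules have strength $y$ at $p$, and at most $M$ arms are irregular. Then:

(a) the arm rejected at index $l$ has estimate at most $\alpha_l^-+\eta(p-\alpha_l^-)$;

(b) every regular rejected arm satisfies $\theta_i<p$ and $|\tilde\theta_i-\theta_i|\le2\eta|\theta_i-p|$.

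The mirror statements hold for accepted arms.

*Proof.* We prove all the statements together, by induction over removals. Just before rejection $l$, there are $k+3M+l$ unrejected arms. At least $M+1$ of them have mean at most $\alpha_l^-$, so one of these is regular. By induction it has not been accepted, so it is active. At this count, regular arms have error at most $\eta(p-\alpha_l^-)$. This proves (a).

If the rejected arm $i$ is regular, then $p-\theta_i\ge(1-2\eta)(p-\alpha_l^-)$, which proves (b). Acceptances are symmetric. ∎

Let $p^*=(\theta^++\theta^-)/2$. Since $\Delta_i/2\le|\theta_i-p^*|\le\Delta_i$, Lemma B.1 at $p^*$ makes every regular estimate accurate.

### B.2 The four steps

**Budget.** Up to rounding, a call to Screen costs at most
$$\sum_ln_l^++\sum_ln_l^-+6M\max(n_1^+,n_1^-)+6\eta T.$$
We have $\sum_lh_l\le T$ and $Mh_1\le T/L$. Also $\sum_ln_l^\pm(D)+Mn^\pm_1(D)=\eta T$. The budget bound follows.

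In each step below, we condition on the success of the earlier steps.

**Step 1.** By (5), the schedules have strength $y_1=c\eta/(LH)$ at $p^*$. By (7), having more than $M$ irregular arms has rate at least $cM\eta^3/(LH)\ge m/(LH)$. This event is negligible. Outside it, at most $M$ estimates are inaccurate.

Put $D^-=\theta^+-\beta_1^-$ and $D^+=\beta_1^+-\theta^-$, for the sides with $K^\pm>0$. Lemma A.1 gives
$$(1-2\eta)(\theta^+-\theta_{(k+l)})\le D^-+s_l^-\le(1+2\eta)(\theta^+-\alpha_l^-).\tag{8}$$
In particular, $D^\pm\ge(1-2\eta)\Delta$.

If $D\ge D^-/4$, then (5) and (8) bound the denominator of $n_l^-(D)$ by $C_\eta H$. Thus
$$n_l^-(D)\,(D+s_l^-)^2\ge c_\eta T/H.\tag{9}$$
Say that $D$ *fits* the lower side if $D^-/4\le D\le4D^-$. In that case, (8) and (9) give
$$n_l^-(D)\,(\theta^+-\alpha_l^-)^2\ge c_\eta T/H.\tag{10}$$
Steps 2 and 3 will put into $\mathcal D$ a fitting scale for each side with $K^\pm>0$.

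**Step 2.** Suppose both $K^\pm$ are positive. Since $g=D^++D^--\Delta$, we have $g\ge(1-4\eta)\Delta$ and $D^\pm\le2g$. So $g$ fails to fit a side only when that side has $D^\pm<g/4$. This can happen on at most one side. If it happens on neither, $g\in\mathcal D$ already suffices. We show that otherwise the algorithm chooses the side that $g$ does not fit.

Take the pivot $p=(\beta_1^++\beta_1^-)/2$. By (8),
$$\alpha_l^--\beta_l^-\le2\eta(D^-+s_l^-)\le4\eta(g+s_l^-).$$
Hence $p-\alpha_l^-\ge(g+s_l^-)/4$. By (9) and its mirror image, the schedules have strength $c_\eta/H$ at $p$. By (6) and (7), fewer than $m$ arms are irregular outside a negligible event.

Suppose $D^-<g/4$. Then $\Delta<g/3$, and the lowest $K-k+m$ means are at most $\theta^++\eta\Delta\le p-g/6$. Every regular arm among these has its estimate below $p$. So at least $K-k+1$ estimates are below $p$, and the lower side is chosen. Symmetrically, if $D^+<g/4$, at least $k+1$ estimates exceed $p$, and the upper side is chosen.

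**Step 3.** By symmetry, it remains to treat the case where the lower side is chosen and either $K^+=0$ or $D^-<g/4$. In the latter case, $g$ fits the upper side. The schedules therefore have strength $y_1$ at $p^*$. As in Step 1, Lemma B.1 applies outside a negligible event.

Fix $m$ top arms with means in $[\theta^+,\theta^++\eta\Delta]$. Call such an arm *lost* unless it is a finalist with error at most $\eta\Delta$. There are three ways to be lost.

- *It is rejected at index $l$.* Lemma B.1(a), (3) and (5) give
$$Z_i\ge(1-C\eta)\,n_l^-\,d(\alpha_l^-,\theta^+)\ge(1-C\eta)\frac{(1-b)T}{LH}.\tag{11}$$
- *It is accepted at index $l$.* Then $K^+>0$, so $D^-<g/4$ and $D^+=g+\Delta-D^->3\Delta$. The mirror image of (8) gives $\alpha_l^+-\theta^-\ge5\Delta/2$. By Lemma B.1(a), the estimate exceeds $\theta_i$ by at least $(\alpha_l^+-\theta^-)/3$. The mirror image of (10) then gives $Z_i\ge c_\eta T/H$.
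- *It is a finalist with error above $\eta\Delta$.* Then (5) gives $Z_i\ge c_\eta T/H$.

For large $K$, every lost arm therefore satisfies the final bound in (11). Let $q=\lceil\eta m\rceil$. We have $m-q+1\ge(1-\eta)m$ and $m(1-b)/L=b$. So by (7), losing more than $m-q$ arms has rate at least $(1-C\eta)b/H$.

Otherwise, at least $q$ finalists have estimates within $2\eta\Delta$ of $\theta^+$. The estimates in this interval are consecutive in sorted order, so one of them is kept. Its distance from $\beta_1^-$ is within $2\eta\Delta$ of $D^-$, and thus fits the lower side.

**Step 4.** We have $|\mathcal D|\le6\eta^{-5}+1$. By (10), the averaged schedules have strength $c_\eta/H$ at $p^*$. This also holds when both schedules are empty. By (7), having more than $M_0$ irregular arms has rate at least $c_\eta m/(\sqrt LH)$, which is negligible. Having any irregular arm has positive rate. Since $M_0\le M$, Lemma B.1 completes the proof. ∎

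## C Proof of Proposition 4.2

Up to rounding, the sampling rounds cost at most $(b+2\eta)T$ and the verifications at most $2\eta T$.

**Plug-in quantities.** For large $K$ we have $2M_0+1\le m$. Lemma A.1 then gives $|\hat\theta^\pm-\theta^\pm|\le4\eta\Delta$. Hence an accurately estimated arm starts with the right label and has $|x_i-\theta_i|\le4\eta\Delta_i$. By (3), it has $\hat d_i=(1+O(\eta))d_i$.

By (5), the other arms contribute at most $CM_0/\Delta^2\le CH/\sqrt L$ to each of $H^\pm$ and $\hat H^\pm$. Therefore
$$\hat H=(1+O(\eta))H,\qquad\hat G=(1+O(\eta))G.\tag{12}$$

**Two negligible events.** An accurately estimated arm is flagged only if $|X_i-\theta_i|\ge\eta\Delta_i$. Such an arm has $n_i\Delta_i^2\ge c\eta^2T/H$. By (4) and independence, flagging more than $M_0$ of these arms in some round has rate at least $c_\eta(M_0+1)/H$.

A wrong verification has rate at least
$$\frac{c\eta^2\Delta^2}{M_0+1}\ge c_\eta\frac{\min(m,\sqrt L)}H.$$
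Both events are negligible by (6). Outside them, every flagged arm is verified and receives the right label. A wrong label then belongs to an arm that started with it and has never been flagged.

**Misses.** Say that a round is a *miss* in the following cases:

- it uses $\psi^-$, and some top arm in $U^-$ is not flagged;
- it uses $\psi^+$, and some bottom arm in $U^+$ is not flagged;
- it uses $\psi^0$, and an arm of each kind is not flagged.

A top arm $j\in U^-$ has mean at least $\theta^+$. By (3) and (4), it goes unflagged with probability at most
$$2\exp\!\big(-n_j\,d(x_j+8\eta(\hat\theta^+-x_j),\theta^+)\big)\le2\exp\!\big(-(1-C\eta)n_j\hat d_j\big).$$
The mirror bound holds on $U^+$. Under $\psi^\pm$, the relevant arm has $n_j\hat d_j\ge\eta bT/\hat H$. Under $\psi^0$, the two independent exponents add, and $n_i\hat d_i+n_j\hat d_j\ge\eta bT\hat\Lambda(\psi^0)$. By (12), the conditional probability of a miss, given the past, is at most
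$$4K^2\exp\!\big(-(1-C\sqrt\eta)\,\eta bT/G\big).\tag{13}$$

**Counting.** Let $f^+$ count bottom arms labeled top, and let $f^-$ count top arms labeled bottom. The number of arms labeled top is $k+f^+-f^-$. Thus $\psi^\pm$ is used only when $f^\pm>0$, and $\psi^0$ only when $f^+=f^-$.

Outside the two negligible events, both counts are nonincreasing. If the answer is wrong, they never both vanish. So in at most one round does either count fall from a positive value to zero. Every other round is a miss. Multiplying (13) over these $1/\eta-1$ rounds, and summing over the choice of the exceptional round, proves the error bound.

**Evidence.** Suppose all estimates are accurate. Outside a wrong verification, all labels stay right and every round uses $\psi^0$. Hence $N\ge bT\psi^0$ coordinatewise.

By (3) and its version for $C_{i,j}$, we have $\hat\Lambda=(1+O(\eta))\Lambda$ and $\hat\Gamma=(1+O(\eta))\Gamma$, uniformly in $\psi$. For small $\eta$, (12) then shows that a maximizer for $F(1/G)$ is feasible in the problem defining $\psi^0$. So $\Gamma(\psi^0)\ge(1-C\eta)F(1/G)$. Since $\Gamma$ is nondecreasing and homogeneous, the claim follows. ∎

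## D Proof of Theorem 3.3

Let $J$ be the least integer with $(1+\eta)^{-J}\le\eta$. At a large time $t$, consider the last $J$ completed epochs. Their nominal budgets sum to at least $(1-C\eta)t$, and each is at least $c\eta^2t$. Rates in this section are measured relative to $t$.

**Error exponent.** If one set in a duel is $\mathcal I$, its chosen arm is a top arm and the other chosen arm is a bottom arm. By (4) and (5), the event that $\mathcal I$ loses one of the last $J$ duels has rate at least $c\eta^3m/H$. This is negligible.

Otherwise, the incumbent is wrong only if all $J$ epochs gave wrong answers. The epochs are independent, so Propositions 4.1 and 4.2 give $e(\theta)\ge(1-C\sqrt\eta)b/G$.

**Evidence rate.** The function $\Gamma$ is concave and homogeneous, hence superadditive. Apply the second parts of the two propositions to the same $J$ epochs. This gives
$$\Gamma(N_t)\ge(1-C\eta)\,bF(1/G)\,t$$
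outside an event of positive rate. The Borel–Cantelli lemma gives the almost sure bound.

**Stopping time.** Step 1 of Algorithm 1 gives every arm a number of samples linear in $t$. So the sample means leave any fixed neighborhood of $\theta$ with exponentially small probability. Also, $\Gamma$ is continuous in the means, uniformly over $\Sigma_K$.

Choose $\eta$ with $C\sqrt\eta<\varepsilon$. Then the probabilities that Chernoff's statistic is below $\gamma t$ are summable in $t$. Let $t_\delta$ be the last $t$ with $\gamma t\le\log(C_Kt^2/\delta)$. We obtain $\mathbb E_\theta\tau_\delta\le t_\delta+O(1)$, and $t_\delta\sim\log(1/\delta)/\gamma$. ∎

## E Lower Bounds

Let $\nu\in\Theta^K$ be a reference vector, whose top set need not be unique. Consider finitely many instances $\theta'$ with distinct top sets. Along a subsequence of budgets, let
$$w_i=\lim\mathbb E_\nu N_{t,i}/t,\qquad \pi(\theta')=\lim\mathbb P_\nu\big(\hat{\mathcal I}_t=\mathcal I(\theta')\big).$$
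Lemma 1 of [10] states that $\sum_i\mathbb E_\nu N_{t,i}\,d(\nu_i,\theta_i')\ge\mathrm{kl}(\mathbb P_\nu(E),\mathbb P_{\theta'}(E))$ for every event $E$ determined by time $t$. Take $E=\{\hat{\mathcal I}_t\ne\mathcal I(\theta')\}$ and use $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$. If $e(\theta')\ge\rho'$, this gives
$$\sum_iw_i\,d(\nu_i,\theta_i')\ge(1-\pi(\theta'))\,\rho',\qquad\text{where}\quad\sum_{\theta'}\pi(\theta')\le1,\quad\sum_iw_i\le1.\tag{14}$$

### E.1 Proof of Theorem 3.1(b)

We construct finitely many vectors using $d(x,y)=(x-y)^2$. To transfer them to the given family, map $x$ to $\theta_0+sx$, with $\theta_0$ interior to $\Theta$, and let $s\to0$. All divergences then acquire a common factor, up to $1+o(1)$. This factor cancels in the products of $H$ and $d$. Reflecting if necessary, assume $K-k\ge K/2$.

Let $n=\lfloor(K-k)/m\rfloor$ and let $A$ be large. The reference $\nu$ has:

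- $k-m$ arms at $A^{2n}$ and $m-1$ arms at $1$;
- a block $B_0$ of $m+1$ arms at $0$;
- blocks $B_l$ of $m$ arms at $-A^{2l}$, for $1\le l<n$;
- all remaining arms at $-A^{2n}$.

Suppose that $e(\theta')\ge\kappa/H(\theta')$ on all of $\mathcal P_{m,0}$. Below, $o(1)$ refers to $A\to\infty$.

For $j\in B_0$, raise arm $j$ to $1$. This instance lies in $\mathcal P_{m,0}$ and has $H=(1+o(1))m$. Summing (14) over the $m+1$ choices of $j$ gives
$$w(B_0)\ge\kappa-o(1).$$

For $l\ge1$, raise $B_l$ to $A^{2l+1}$ and lower the arms at $1$ to $0$. This instance also lies in $\mathcal P_{m,0}$. It has $H=(1+o(1))(l+1)m/A^{4l+2}$, and the left side of (14) is $A^{4l+2}(w(B_l)+o(1))$. Hence
$$w(B_l)\ge\frac{(1-\pi_l)\,\kappa}{(l+1)m}-o(1),\qquad \sum_l\pi_l\le1 .$$

Add these bounds and let $A\to\infty$. Since $n+1\ge K/(2m)$,
$$1\ge\kappa\Big(1+\frac1m\Big(\sum_{l=2}^n\frac1l-\frac12\Big)\Big)\ge\kappa\,\frac{m+\log(K/m)-2}{m}.$$
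As $K\to\infty$, the ratio $(\log m+2)/(m+\log K)$ tends to zero uniformly in $m$. So $\kappa=(1+\varepsilon)b$ is impossible for large $K$. ∎

### E.2 Proof of Theorem 3.2

**The bound on $\rho$.** Take a top arm $i_0$ with mean $\theta^+$, and lower it to $\theta^-$ to form $\nu$. Raising any $j\in\mathcal J\cup\{i_0\}$ to $\theta^+$ gives $\theta$ or one of its neighbors. By (14),
$$1\ge\rho\sum_{j\in\mathcal J\cup\{i_0\}}\frac{1-\pi_j}{d(\nu_j,\theta^+)}\ge\rho H^- .$$
The last step uses $\sum_j\pi_j\le1$ and the fact that $i_0$ has the smallest denominator. Symmetrically, $\rho H^+\le1$.

**The constraint on the allocation.** Fix $i\in\mathcal I$, $j\in\mathcal J$ and $\zeta\in(0,\rho/2)$. Put $S_t=N_{t,i}d_i+N_{t,j}d_j$. Let $\ell_t$ be the log-likelihood ratio of $\theta$ against $\theta^{ij}$.

Under $\theta$, the difference $\ell_t-S_t$ is a sum of two centered random walks evaluated at times at most $t$. Their increments have finite exponential moments near zero. So $\mathbb P_\theta(\ell_t>S_t+\zeta t)$ is exponentially small. By hypothesis, so are $\mathbb P_\theta(\hat{\mathcal I}_t\ne\mathcal I)$ and
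$$\mathbb P_\theta\big(\hat{\mathcal I}_t=\mathcal I,\ \ell_t\le(\rho-\zeta)t\big)\le e^{(\rho-\zeta)t}\,\mathbb P_{\theta^{ij}}(\hat{\mathcal I}_t=\mathcal I).$$
Thus $\mathbb P_\theta(S_t<(\rho-2\zeta)t)$ is exponentially small. The last time $t_\zeta$ at which this occurs for some pair has finite mean.

Since $\Lambda(N_t)=\min_{i,j}S_t$ and $\zeta$ is arbitrary, almost surely every limit point of $N_t/t$ satisfies $\Lambda\ge\rho$. This proves the bound on the evidence rate.

**Stopping times.** We may assume $\mathbb E_\theta\tau_\delta<\infty$. For every pair, $S_{\tau_\delta}\ge(\rho-2\zeta)(\tau_\delta-t_\zeta)$. By (1), $\mathbb E_\theta\tau_\delta\to\infty$. Hence every limit point of $\mathbb E_\theta N_{\tau_\delta}/\mathbb E_\theta\tau_\delta$ satisfies $\Lambda\ge\rho$, and therefore $\Gamma\le F(\rho)$. Applying (1) again finishes the proof. ∎

## F Proofs of Corollary 3.4 and Example 2

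Pair an arm with the opposite boundary arm, and take $x$ in $C_{i,j}$ to be that boundary mean. This gives $\Gamma(\psi)\le\psi_id_i$ for every arm. Consequently, $\Lambda\ge2\Gamma$ and $\Gamma^*\le1/G$, where $G=H^++H^-$.

For Gaussian rewards, the allocation $\psi_i=1/(Gd_i)$ has
$$C_{i,j}(\psi)=\frac{(\theta_i-\theta_j)^2}{G(\Delta_i^2+\Delta_j^2)}\ge\frac1{2G}.\tag{15}$$
Thus $\Gamma^*\le1/G\le2\Gamma^*$, which gives the bounds on $1/H$. A maximizer of $\Gamma$ has $\Lambda\ge2\Gamma^*\ge1/G$, so $F(1/G)=\Gamma^*$. The corollary now follows from Theorem 3.3 and $b\ge1-\varepsilon$.

For the example, let $H^+=H^-$. The constraint $\Lambda(\psi)\ge1/H$ forces $\psi_i=u/d_i$ on $\mathcal I$ and $\psi_j=v/d_j$ on $\mathcal J$, with $u+v=1/H$. The boundary pair then gives $\Gamma(\psi)\le uv/(u+v)\le1/(4H)$. By (15), this value is attained at $u=v$.

If the means take two values, the problem defining $\Gamma^*$ is concave and symmetric. The uniform allocation is then optimal, and $\Gamma^*=1/(4H)$. Otherwise some arm is off the boundary, and (15) is strict for all its pairs. Moving a little of its weight to all other arms increases $\Gamma$, so $\Gamma^*>1/(4H)$. ∎
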